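# A square-root law for the asymmetry tolerated by limited-memory BFGS with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited-memory BFGS (L-BFGS) matrices are symmetric, yet they are used in place of Jacobians that are not. This paper determines how much asymmetry the resulting iteration tolerates in the worst case. We take $m$ stored pairs, a line search that makes the new residual orthogonal to the step, and a Jacobian whose symmetric part is positive definite with condition number at most $\kappa$. Let $\tau$ be the size of the skew part relative to the symmetric part. For each fixed $m$ and $\kappa\to\infty$, we prove the following: (i) the iteration converges locally from all nearby starting data when $\tau$ is below a constant times $\sqrt{(m+1)/\kappa}$; (ii) above a second such level, it diverges on a linear system of $m+2$ equations from suitably chosen $m+1$ starting points; (iii) the two constants coincide for $m=1,2$, differ by a factor of at most $4/3$ for every $m$, and both tend to $\sqrt{\pi/(\pi-2)}$ as $m\to\infty$; (iv) the worst-case linear rate obeys corresponding two-sided bounds. Hence no fixed memory tolerates a fixed amount of asymmetry independently of the conditioning, although full BFGS does on linear systems.

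**MSC:** 65H10; 65K05; 90C53

**Keywords:** Nonlinear equations; Limited-memory BFGS formula; Nonsymmetric Jacobian; Convergence; Divergence

## 1 Introduction

We study the system

$$S(x)=0,\quad x\in\Re^n, \tag{1.1}$$

where $S:\Re^n\to\Re^n$ is continuously differentiable near a solution $x^*$. When $n$ is large and the Jacobian is unavailable, it is attractive to replace it by the L-BFGS matrix $B_k$ of Nocedal [12] and Liu and Nocedal [10]. BFGS-type methods for (1.1) include line search methods for symmetric Jacobians [8, 16], a projection method for monotone systems [17], and trust-region methods for general systems [9, 14, 15]. Wang and Liu [14] obtain the trial step from the tensor model

$$\text{Min}\quad \frac12\Big\|S(x_k)+B_kd+\frac32\big(s_{k-1}^Td\big)^2s_{k-1}\Big\|^2,\qquad \|d\|\le\triangle_k, \tag{1.2}$$

where $s_{k-1}=x_k-x_{k-1}$. Their analysis assumes that the trial step $d$ satisfies

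$$\big\|[\nabla S(x_k)-B_k]S(x_k)\big\|=O(\|d\|). \tag{1.3}$$

The matrix $B_k$ is symmetric, while several of their test problems have nonsymmetric Jacobians. The tensor term in (1.2) has size $O(\|s_{k-1}\|^3\|d\|^2)$, so it cannot correct this first-order mismatch. Condition (1.3) assumes that the mismatch is harmless. In [17] it is handled by adding a projection step to every iteration.

When does the L-BFGS iteration itself solve a nonsymmetric system, and what does more memory buy? Write

$$J=\nabla S(x^*),\qquad P=\tfrac12(J+J^T),\qquad \tau(J)=\big\|P^{-1/2}(J-P)P^{-1/2}\big\|,$$

where $P$ is assumed positive definite and $\|\cdot\|$ is the Euclidean norm. The number $\tau(J)$ is the tangent of the half-angle of the smallest sector containing the numerical range of $J$. Let $\tau_m(\kappa)$ be the supremum of the asymmetry levels at which L-BFGS, with memory $m$ and exact line search, has worst-case convergence factor below one on linear systems with $\operatorname{cond}(P)\le\kappa$. The worst case includes the choice of the $m+1$ starting points. Our main result, Theorem 4.4, gives

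$$u_m\le\liminf_{\kappa\to\infty}\frac{\tau_m(\kappa)}{\sqrt{(m+1)/\kappa}}\le\limsup_{\kappa\to\infty}\frac{\tau_m(\kappa)}{\sqrt{(m+1)/\kappa}}\le U_m. \tag{1.4}$$

Here $\sqrt2\le u_m\le U_m\le2$, the two constants are equal for $m=1,2$, and both are $\sqrt{\pi/(\pi-2)}+O(1/m)$. Below the lower level we also prove local convergence for nonlinear $S$.

The closest earlier results concern minimization. On a positive definite quadratic, L-BFGS with exact line search and an initially empty memory reproduces the conjugate gradient method [2, 12]. Crowder and Wolfe [4] and Powell [13] showed that conjugate gradients may converge only linearly if the first direction is arbitrary. Their setting corresponds to $m=1$ and $\tau=0$ here. Knyazev and Lashuk [7] showed that a preconditioner changed at every step can slow conjugate gradient methods to the rate of steepest descent. In our examples the initial matrix is the identity at every step.

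Known failures of BFGS-type methods in minimization use nonconvex [5, 6, 11] or nonsmooth [1] functions. From [5, 11] we borrow the idea of seeking an orbit that repeats itself up to a linear transformation. We know of no earlier result that relates the memory of L-BFGS to the asymmetry it tolerates.

Section 2 gives the motivation and the algorithm. Convergence is proved in Sect. 3. Section 4 constructs the divergent examples and combines the two bounds. Conclusions follow in Sect. 5.

## 2 Motivation and the limited-memory iteration

Put $g_k=S(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $\sigma_k=s_k^Ty_k$ and $N=m+1$. The BFGS update of a symmetric positive definite matrix $H$ by a pair $(s,y)$ with $s^Ty>0$ is

$$\mathcal U(H;s,y)=V^THV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty}. \tag{2.1}$$

It is again symmetric positive definite. The L-BFGS matrix $H_k=B_k^{-1}$ is defined by

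$$H_k^{(m)}=\gamma_kI,\qquad H_k^{(j-1)}=\mathcal U\big(H_k^{(j)};s_{k-j},y_{k-j}\big)\quad(j=m,\dots,1),\qquad H_k=H_k^{(0)}. \tag{2.2}$$

Let $\mu$ and $L$ be the least and greatest eigenvalues of $P$. All results on L-BFGS hold for each of two scaling rules:

- the *fixed rule*, $\gamma_k=\gamma\in[1/L,1/\mu]$;
- the *standard rule* of [10], $\gamma_k=\sigma_{k-1}/\|y_{k-1}\|^2$.

**Algorithm 1**

Initial: Choose $m\ge1$, $0\le m_0\le m$, and points $x_{-m_0},\dots,x_0$ with $\sigma_j>0$ for $-m_0\le j<0$. Let $k:=0$;

Step 1: Stop if $g_k=0$;

Step 2: Compute $d_k=-H_kg_k$ from (2.2), omitting pairs that do not yet exist. If there is no pair, take $d_k=-g_k$;

Step 3: Let $\alpha_k$ be the smallest positive root of $d_k^TS(x_k+\alpha d_k)=0$;

Step 4: Set $x_{k+1}=x_k+\alpha_kd_k$ and $k:=k+1$. Go to Step 1.

*Remark* When $S$ is the gradient of a strictly convex function, Step 3 is the exact line search, and we keep that name in general. It gives

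$$g_{k+1}^Ts_k=0,\qquad \sigma_k=-g_k^Ts_k=\alpha_kg_k^TH_kg_k>0. \tag{2.3}$$

Like a secant method, L-BFGS is a multipoint iteration: its state consists of $m+1$ consecutive points. This is why we allow several starting points. The usual start is $m_0=0$.

The *factor* of a run is $\limsup_k\|x_k-x^*\|^{1/k}$, or zero if the run stops. Let $R_m(\kappa,\tau)$ be the supremum of the factors of all runs, in all dimensions, on systems $S(x)=J(x-x^*)$ with $P$ positive definite, $L/\mu\le\kappa$ and $\tau(J)\le\tau$. Define

$$\tau_m(\kappa)=\sup\{\tau\ge0\mid R_m(\kappa,\tau)<1\}.$$

We shall use the following invariance. For nonsingular $W$, the substitutions

$$x\mapsto Wx,\qquad S\mapsto W^{-T}S,\qquad H\mapsto WHW^T \tag{2.4}$$

preserve (2.1), the direction and the line search. The choice $W=P^{1/2}$ gives the *normalized variables*. In them the Jacobian at $x^*$ is $I+K$, where $K^T=-K$ and $\|K\|=\tau(J)$, and the initial matrix in (2.2) is $\gamma_kP$.

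For comparison, we first record what the trace and determinant argument of Byrd and Nocedal [3] gives when no pair is discarded.

**Proposition 2.1** *Let $S(x)=J(x-x^*)$ with $P$ positive definite. Replace (2.2) by $H_{k+1}=\mathcal U(H_k;s_k,y_k)$, with any symmetric positive definite $H_0$. Then every run has factor at most $2\tau(J)$.*

*Proof* Use normalized variables, write $\tau=\tau(J)$, and let $\phi_k$ be the angle between $s_k$ and $-g_k$. Since $\sigma_k=\|s_k\|^2$, (2.3) gives $\|s_k\|=\|g_k\|\cos\phi_k$. Hence

$$\|g_{k+1}\|\le\|g_k+s_k\|+\tau\|s_k\|\le(\sin\phi_k+\tau)\|g_k\|.$$

The function $\psi(B)=\operatorname{tr}B/(1+\tau^2)-\ln\det B$ is bounded below on positive definite matrices. The BFGS trace and determinant formulas read

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k+\frac{\|y_k\|^2}{\sigma_k}-\frac{\alpha_k}{\cos^2\phi_k},\qquad\det B_{k+1}=\frac{\det B_k}{\alpha_k}.$$

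Using $\|y_k\|^2\le(1+\tau^2)\sigma_k$ and $\ln z\le z-1$, we obtain

$$\psi(B_{k+1})-\psi(B_k)\le\ln\big((1+\tau^2)\cos^2\phi_k\big)\le\tau^2-\sin^2\phi_k.$$

Thus $\limsup_k k^{-1}\sum_{j<k}\sin^2\phi_j\le\tau^2$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give the claim. □

So full BFGS tolerates every $\tau<1/2$, whatever the conditioning. The argument fails when pairs are discarded. We work instead with the two-loop recursion of [12], in the following form.

**Lemma 2.2** *At an iteration $k$ with $m$ stored pairs, define*

$$q_0=g_k,\qquad a_j=\frac{s_{k-j}^Tq_{j-1}}{\sigma_{k-j}},\qquad q_j=q_{j-1}-a_jy_{k-j}\quad(1\le j\le m), \tag{2.5}$$

*and put $v_j=H_k^{(j)}q_j$ for $0\le j\le m$. Then, for $1\le j\le m$,*

$$v_{j-1}-v_j\in\operatorname{span}\{s_{k-j}\},\qquad y_{k-j}^Tv_{j-1}=a_j\sigma_{k-j}, \tag{2.6}$$

*and $q_j^Tv_j\le g_k^TH_kg_k$. Given $v_m$, the relations (2.6) determine $v_{m-1},\dots,v_0$ uniquely. These statements hold for any symmetric positive definite $H_k^{(m)}$.*

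*Proof* Formula (2.1) gives

$$v_{j-1}=v_j+\big(a_j-y_{k-j}^Tv_j/\sigma_{k-j}\big)s_{k-j},$$

which is equivalent to (2.6). It also gives $q_{j-1}^Tv_{j-1}=q_j^Tv_j+a_j^2\sigma_{k-j}$. □

Both constants in (1.4) come from the function

$$F(\theta)=\begin{cases}\dfrac{-\cos\theta}{2-2\cos\theta},&\cos\theta<0,\\[2mm] 0,&\cos\theta\ge0.\end{cases}$$

With $\theta_l=2\pi l/N$, set

$$A_m^-=\frac1N\sum_{l=0}^mF(\theta_l),\qquad A_m^+=\min\Big\{Q_0\ \Big|\ Q(\theta)=\sum_{h=0}^mQ_h\cos h\theta\ge F(\theta)\ \text{for all }\theta\Big\}.$$

The minimum exists because $Q\ge0$ implies $|Q_h|\le2Q_0$. Finally, define

$$u_m=\frac1{2\sqrt{A_m^+}},\qquad U_m=\frac1{2\sqrt{A_m^-}},\qquad\Psi(c,v)=\max_{u\ge v}2u(c-u). \tag{2.7}$$

For $v>0$, the number $\Psi(c,v)$ has the sign of $c-v$.

**Lemma 2.3** *We have $u_1=U_1=\sqrt2$, $u_2=U_2=3/2$, and $3/2\le u_m\le U_m\le2$ for $m\ge2$. Both $u_m$ and $U_m$ equal $\sqrt{\pi/(\pi-2)}+O(1/m)$.*

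*Proof* Averaging $Q\ge F$ over the $\theta_l$ gives $A_m^-\le A_m^+$. For $z\ge0$ we have $4z\le(1+z)^2$ and $27z\le4(1+z)^3$. Taking $z=-\cos\theta$ shows that

$$F(\theta)\le\tfrac18(1-\cos\theta),\qquad F(\theta)\le\tfrac2{27}(1-\cos\theta)^2.$$

Hence $A_1^+\le1/8=A_1^-$, and $A_m^+\le1/9=A_2^-$ for $m\ge2$. Since $F\ge\frac14\max\{-\cos\theta,0\}$ and $\sum_l\cos\theta_l=0$,

$$A_m^-\ge\frac1{8N}\sum_l|\cos\theta_l|\ge\frac1{8N}\sum_l\cos^2\theta_l\ge\frac1{16}.$$

The function $F$ is continuous, even and piecewise smooth, so its Fourier coefficients are $O(h^{-2})$. Its Fourier sum of degree $m$ therefore approximates it uniformly within $O(1/m)$. It follows that both $A_m^\pm$ are within $O(1/m)$ of

$$\frac1{2\pi}\int_0^{2\pi}F(\theta)\,d\theta=\frac1{2\pi}\int_0^{\pi/2}\frac{\cos\theta}{1+\cos\theta}\,d\theta=\frac{\pi-2}{4\pi}.\qquad\square$$

## 3 Convergence results

Fix $m\ge1$ and $c\ge0$. We analyze Algorithm 1 under the following conditions.

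**Assumption i**

(A) $S$ is continuously differentiable near its root $x^*$, and $P$ is positive definite.

(B) $L/\mu\le\kappa$ and $\tau(J)\le c\sqrt{N/\kappa}$.

Throughout this section we use normalized variables and put $\varepsilon=\kappa^{-1/2}$. The initial matrix is then $\Gamma_kG$, where

$$G=P/L,\qquad\varepsilon^2I\preceq G\preceq I,\qquad\Gamma_k=\gamma_kL.$$

A pair is called *accurate* if

$$\|y_k-(I+K)s_k\|\le\varepsilon^2\|s_k\|. \tag{3.1}$$

All pairs of a linear system are accurate, and so are all pairs formed sufficiently near $x^*$.

The letters $C$, $C_0$ and $D$ denote constants that depend only on $m$ and $c$. We shall consider blocks of $T$ iterations, and the constants in $O_T(\cdot)$ may also depend on $T$. We always take $\varepsilon$ sufficiently small in terms of $m$, $c$ and $T$. No constant depends on $n$.

The plan is as follows. In a block with little progress, any $N$ consecutive steps are almost orthogonal. This limits the growth that $K$ can cause. A Fourier estimate then bounds the average step length from below.

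**Lemma 3.1** *Let Assumption i hold. If the pair with index $k$ is accurate, then*

$$\|g_{k+1}\|^2-\|g_k\|^2=2g_{k+1}^T(y_k-s_k)-\|y_k\|^2\le C_0\varepsilon^2\|g_{k+1}\|^2-\tfrac12\|y_k\|^2. \tag{3.2}$$

*If the pairs with indices $k-m,\dots,k$ are accurate, then $\Gamma_k\ge1/2$, $H_k^{(j)}\preceq3\Gamma_kI$ for all $j$, and*

$$\tfrac13\Gamma_k\varepsilon^2\|g_k\|^2\le g_k^TH_kg_k\le4\Gamma_k\|s_k\|^2. \tag{3.3}$$

*Proof* The identity in (3.2) follows from $g_k=g_{k+1}-y_k$ and (2.3). An accurate pair satisfies $\|y-s\|\le C\varepsilon\|y\|$, and Young's inequality gives the rest of (3.2).

Under the standard rule, $\Gamma_k=\sigma_{k-1}/(y_{k-1}^TGy_{k-1})$. So $1/2\le\Gamma_k\le2\varepsilon^{-2}$ under either rule. Consequently, $[\Gamma_k\varepsilon^2/2,\,2\Gamma_k]$ contains both the number 1 and the spectrum of $\Gamma_kG$.

If $\lambda I\preceq H\preceq\Lambda I$ with $0<\lambda\le1\le\Lambda$, then

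$$\lambda\,\mathcal U(I;s,y)\preceq\mathcal U(H;s,y)\preceq\Lambda\,\mathcal U(I;s,y).$$

For an accurate pair, $\|\mathcal U(I;s,y)-I\|\le C\varepsilon$. Applying this $m$ times places the spectrum of every $H_k^{(j)}$ in $[\Gamma_k\varepsilon^2/3,\,3\Gamma_k]$.

It remains to prove the upper bound in (3.3). By (2.3),

$$\big(g_k^TH_kg_k\big)^2=\frac{\sigma_k^2}{\|s_k\|^2}\|H_kg_k\|^2\le(1+C\varepsilon)\|s_k\|^2\cdot3\Gamma_k\,g_k^TH_kg_k,$$

which gives that bound. □

Consider $T$ consecutive iterations, where $T$ is a multiple of $N$. Renumber them $0,\dots,T-1$, and rescale all vectors so that $\|g_0\|=1$. The rescaling does not change the matrices $H_k^{(j)}$. We call the block *slow* if the pairs with indices $-m,\dots,T-1$ are accurate and

$$X^2:=\frac1T\sum_{k=0}^{T-1}\|e_k\|^2\le D,\qquad e_k:=y_k/\varepsilon. \tag{3.4}$$

The constant $D$ will be fixed in the proof of Theorem 3.4. Put $z_k=G^{1/2}g_k/\varepsilon$.

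**Lemma 3.2** *Let Assumption i hold. In a slow block,*

$$e_k^Te_{k-h}=O_T(\varepsilon)\qquad(1\le h\le m,\ \ h\le k<T), \tag{3.5}$$

$$\|z_k\|\le3\|e_k\|,\qquad z_{k+1}^Tz_k=O_T(\varepsilon)\qquad(m\le k<T). \tag{3.6}$$

*Proof* By (3.1), (3.3) and (3.4), throughout the block

$$g_k=g_0+O_T(\varepsilon),\qquad\varepsilon/4\le\|s_k\|=O_T(\varepsilon),\qquad y_k=s_k+O_T(\varepsilon^2). \tag{3.7}$$

From (2.3) and (3.3) we get $1/5\le\alpha_k\Gamma_k=O_T(1)$. In particular, $\alpha_k=O_T(1)$.

Apply Lemma 2.2 at iteration $k$. There are numbers $b_0=1,b_1,\dots,b_m$ such that

$$-\alpha_kv_j=\sum_{i=0}^jb_is_{k-i}\qquad(0\le j\le m). \tag{3.8}$$

Moreover,

$$\|\alpha_kv_j\|^2\le3\Gamma_k\alpha_k^2\,q_j^Tv_j\le3\Gamma_k\alpha_k\sigma_k=O_T(\varepsilon^2).$$

Subtracting consecutive equations in (3.8) and using (3.7) gives $b_j=O_T(1)$ for $j\le\min\{m,k\}$.

We prove (3.5) by induction on $h$. By (3.7), it is equivalent to an $O_T(\varepsilon^3)$ bound on any one of $s_k^Ts_{k-h}$, $s_k^Ty_{k-h}$ and $y_k^Ts_{k-h}$. Assume it for all lags smaller than $h$, and let $k\ge h$. Since $s_{k-j}^Tg_{k-j+1}=0$ for $1\le j\le h$, (2.5) gives

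$$a_j\sigma_{k-j}=\sum_{i=1}^{j-1}(1-a_i)\,s_{k-j}^Ty_{k-i}.$$

All lags on the right are smaller than $h$. Hence $a_1=0$ and, successively, $a_j=O_T(\varepsilon)$ for $j\le h$. Now (2.6) and (3.8) yield

$$y_{k-h}^Ts_k=-\alpha_ka_h\sigma_{k-h}-\sum_{i=1}^{h-1}b_i\,y_{k-h}^Ts_{k-i}=O_T(\varepsilon^3).$$

This proves (3.5).

Let $k\ge m$. Then all $a_j$ are $O_T(\varepsilon)$, so $q_m=g_k+O_T(\varepsilon^2)$. Lemma 2.2 and (3.3) give $q_m^TGq_m\le4\|s_k\|^2$. Together with (3.7), this proves $\|z_k\|\le3\|e_k\|$.

For $0\le i\le m$, (2.3) and (3.5) give

$$g_{k+1}^Ts_{k-i}=\sum_{l=0}^{i-1}y_{k-l}^Ts_{k-i}=O_T(\varepsilon^3).$$

Take the inner product of $g_{k+1}$ with (3.8) for $j=m$. Since $v_m=\Gamma_kGq_m$ and $\alpha_k\Gamma_k\ge1/5$, we obtain $g_{k+1}^TGq_m=O_T(\varepsilon^3)$. Also,

$$\|G^{1/2}g_{k+1}\|\le\varepsilon\|z_k\|+\|y_k\|=O_T(\varepsilon).$$

Replacing $q_m$ by $g_k$ therefore gives $g_{k+1}^TGg_k=O_T(\varepsilon^3)$, which completes (3.6). □

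**Lemma 3.3** *Let Assumption i hold, let $0<\delta<1$, and let $T\ge\delta^{-3}$. In a slow block,*

$$A_m^+X^2\ge1-C\delta-O_T(\varepsilon).$$

*Proof* Let $\Pi$ be the spectral projector of $G$ for the eigenvalues greater than $\delta^2$. Define the cutoff

$$\chi_k=\min\{1,\ \delta^2(k-m),\ \delta^2(T-k)\}\quad(m\le k\le T),$$

and let $\chi_k=0$ for all other integers $k$. Then $|\chi_{k+1}-\chi_k|\le\delta^2$ and $\sum_k\chi_k\chi_{k+1}\ge T(1-C\delta)$. By (3.6),

$$\sum_k\chi_k\chi_{k+1}\,z_k^T(I-\Pi)z_{k+1}=-\sum_k\chi_k\chi_{k+1}\,z_k^T\Pi z_{k+1}+O_T(\varepsilon). \tag{3.9}$$

We first bound the left side from below. For $m\le k<T$,

$$\|\Pi g_k\|\le\frac{3\varepsilon}{\delta}\|e_k\|,\qquad\|(I-\Pi)(z_{k+1}-z_k)\|\le\delta\|e_k\|. \tag{3.10}$$

Since $G\succeq\varepsilon^2I$, it follows that

$$z_k^T(I-\Pi)z_{k+1}\ge\|(I-\Pi)g_k\|^2-3\delta\|e_k\|^2\ge1-3\delta\|e_k\|^2-O_T(\varepsilon).$$

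By (3.4), the left side of (3.9) is at least $T(1-C\delta)-O_T(\varepsilon)$.

For the right side, define the finitely supported sequences

$$\xi_k=\chi_k\Pi g_k/\varepsilon,\qquad f_k=\chi_{k+1}e_k.$$

Then $\xi_{k+1}-\xi_k=\Pi f_k+\rho_k$, where $\rho_k=(\chi_{k+1}-\chi_k)\Pi g_k/\varepsilon$. By (3.4) and (3.10),

$$\sum_k\|f_k\|^2\le TX^2\le DT,\qquad\sum_k\|\rho_k\|^2\le9\delta^2DT.$$

Write $\hat\xi(\theta)=\sum_k\xi_k\mathrm e^{\mathrm ik\theta}$, and similarly for the other sequences. Using Parseval's identity, $0\preceq G\preceq I$ and $0\le F\le1/4$, we get

$$\begin{aligned}
-\sum_k\xi_k^TG\xi_{k+1}&=\frac1{2\pi}\int_0^{2\pi}(-\cos\theta)\,\hat\xi^{\,*}G\hat\xi\,d\theta\\
&\le\frac1{2\pi}\int_0^{2\pi}F(\theta)(2-2\cos\theta)\|\hat\xi\|^2\,d\theta\\
&=\frac1{2\pi}\int_0^{2\pi}F(\theta)\|\Pi\hat f+\hat\rho\|^2\,d\theta\\
&\le\frac1{2\pi}\int_0^{2\pi}F(\theta)\|\hat f\|^2\,d\theta+C\delta T.
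\end{aligned}$$

Let $Q\ge F$ attain the minimum that defines $A_m^+$. By (3.5),

$$\frac1{2\pi}\int_0^{2\pi}Q(\theta)\|\hat f\|^2\,d\theta=\sum_{h=0}^mQ_h\sum_kf_k^Tf_{k+h}\le A_m^+TX^2+O_T(\varepsilon).$$

Thus the right side of (3.9) is at most $A_m^+TX^2+C\delta T+O_T(\varepsilon)$. Comparing the two sides proves the lemma. □

**Theorem 3.4** *For every $m\ge1$, $c\ge0$ and $\eta>0$ there is $\kappa_0$ such that the following statements hold under Assumption i whenever $\kappa\ge\kappa_0$.*

(a) *If $S(x)=J(x-x^*)$, then every run of Algorithm 1 has factor at most*

$$1+\frac{\Psi(c,u_m)+\eta}{\kappa}. \tag{3.11}$$

(b) *Suppose that $c<u_m$ and $\eta<-\Psi(c,u_m)$. For nonlinear $S$, there is a neighborhood of $x^*$ such that every run with $x_0$ in that neighborhood is well defined and stops at or converges to $x^*$, with factor at most (3.11). The neighborhood does not depend on the other starting points.*

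*Proof* Write $\Psi=\Psi(c,u_m)$ and choose $D>0$ with $2C_0-D/2\le2\Psi$. Let $\delta$ be small, and let $T\ge\delta^{-3}$ be a multiple of $N$. Consider a block, normalized as above, whose pairs with indices $-m,\dots,T-1$ are accurate. We claim that

$$\|g_T\|^2\le1+2T\varepsilon^2(\Psi+\eta). \tag{3.12}$$

By (3.2), $\|g_{k+1}\|\le(1+C\varepsilon^2)\|g_k\|$, so $\|g_k\|^2\le2$ in the block. If $X^2>D$, summing (3.2) gives

$$\|g_T\|^2\le1+T\varepsilon^2(2C_0-D/2),$$

and (3.12) follows.

Otherwise the block is slow. Split it into $T/N$ groups of $N$ consecutive steps. Within each group, (3.5) applies to every two distinct steps. The Cauchy–Schwarz inequality over the groups gives

$$\Big\|\sum_{k=0}^{T-1}e_k\Big\|^2\le\frac TN\sum_{k=0}^{T-1}\|e_k\|^2+O_T(\varepsilon)=\frac{T^2X^2}N+O_T(\varepsilon).$$

By (3.7), $X$ is bounded away from zero. Sum the identity in (3.2), and use (3.1), (3.7) and $\|K\|\le c\sqrt N\varepsilon$. This yields

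$$\begin{aligned}
\|g_T\|^2-1&=2\varepsilon\,g_0^TK\sum_ke_k-T\varepsilon^2X^2+O_T(\varepsilon^3)\\
&\le T\varepsilon^2(2cX-X^2)+O_T(\varepsilon^3).
\end{aligned}$$

By Lemma 3.3, $X/2\ge u_m-C\delta-O_T(\varepsilon)$. Hence (2.7) gives

$$2cX-X^2\le2\Psi+C\delta+O_T(\varepsilon).$$

Choosing first $\delta$, then $T$, and finally $\kappa_0$ proves (3.12).

In case (a) all pairs are accurate. Apply (3.12) to successive blocks, starting at iteration $m$. Growth inside a block is bounded, and $\|g_k\|$ is comparable to $\|x_k-x^*\|$. The factor is therefore at most $[1+2T\varepsilon^2(\Psi+\eta)]^{1/(2T)}$. By Bernoulli's inequality, this is at most (3.11).

In case (b), choose a ball $\Omega$ centered at $x^*$ on which $\|\nabla S(x)-(I+K)\|\le\varepsilon^2$. Pairs formed in $\Omega$ are accurate, and $\|x-x^*\|\le2\|S(x)\|$ there. Take $x_0\in\Omega$ such that $8\|S(x_0)\|$ is smaller than the radius of $\Omega$.

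Suppose that $x_j\in\Omega$ and $\|g_j\|\le2\|S(x_0)\|$ for $0\le j\le k$. The function $\alpha\mapsto d_k^TS(x_k+\alpha d_k)$ is negative at zero and has slope at least $\|d_k\|^2/2$ while $x_k+\alpha d_k\in\Omega$. So its first positive root exists, $\|s_k\|\le2\|g_k\|$, and $x_{k+1}\in\Omega$.

Every complete block after iteration $m$ decreases the residual by (3.12). The first $m$ steps and one incomplete block increase it by a factor of at most $(1+C\varepsilon^2)^{m+T}\le2$. Hence $\|g_{k+1}\|\le2\|S(x_0)\|$, and the induction continues. The rate follows as in (a). □

## 4 Divergence results

We now construct linear systems that nearly attain the estimates of Sect. 3. Their iterates turn slowly in a plane of very small curvature. In the remaining $m$ dimensions they oscillate with period close to $N$.

### 4.1 Problems

Identify $\Re^{m+2}$ with a product of factors indexed by $l=0,\dots,\lceil m/2\rceil$. The factors with $l\le\lfloor m/2\rfloor$ are complex planes, with inner product $\operatorname{Re}(\bar zz')$. If $m$ is odd, the last factor, with $l=N/2$, is a real line.

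Fix $\omega\ge0$ and let $t>0$ be small. The unknowns are

- a real number $\varrho$ and positive weights $w_l$;
- angles $\vartheta_l$ for $1\le l\le\lfloor m/2\rfloor$;
- a real polynomial $p(z)=1+p_1z+\dots+p_{m-1}z^{m-1}$;
- a real number $\nu$ and a step length $\alpha>0$.

Put $\vartheta_0=t$, and put $\vartheta_{N/2}=\pi$ if $m$ is odd. Define

$$r=1+\varrho t^2,\qquad\lambda_l=r\mathrm e^{\mathrm i\vartheta_l},\qquad\zeta_0=1-\mathrm i\omega t,\qquad\zeta_l=1\quad(l\ge1),$$

$$b(z)=\sum_{j=0}^mb_jz^j=(1-z)p(z)+\nu t^2z^m.$$

Note that $b_0=1$. Let $Z$ and $\hat J$ multiply the $l$th factor by $\lambda_l$ and $\zeta_l$, respectively. For all integers $k$ set

$$s_0=(\sqrt{w_l})_l,\quad s_k=Z^ks_0,\quad x_k=(Z-I)^{-1}s_k,\quad g_k=\hat Jx_k,\quad y_k=\hat Js_k. \tag{4.1}$$

Then $x_{k+1}-x_k=s_k$ and $\sigma_k=r^{2k}\sum_lw_l>0$.

Compute $a_1,\dots,a_m$ from (2.5) at $k=0$, and put $a(z)=\sum_{j=1}^ma_jz^j$. These numbers do not depend on $p$, $\nu$ or $\alpha$. Finally, let

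$$h_l=\frac{(1-\lambda_l)\,b(1/\lambda_l)}{\zeta_l\,[\,1+(1-\lambda_l)\,a(1/\lambda_l)\,]}. \tag{4.2}$$

We impose the equations

$$\sum_lw_l=1,\qquad s_{-1}^Tg_0=0,\qquad\sum_{i=0}^{j-1}b_i\,y_{-j}^Ts_{-i}+\alpha a_j\sigma_{-j}=0\quad(1\le j\le m), \tag{4.3}$$

$$\operatorname{Im}h_l=0\qquad(0\le l\le\lfloor m/2\rfloor), \tag{4.4}$$

$$\alpha=1\ \ \text{(fixed rule)},\qquad\alpha=\sum_lw_l|\zeta_l|^2\operatorname{Re}h_l\ \ \text{(standard rule)}. \tag{4.5}$$

If $m$ is odd, $h_{N/2}$ is automatically real.

**Lemma 4.1** *Suppose that (4.3)–(4.5) hold, $r>0$, and all $h_l$ are positive. Let $J$ multiply the $l$th factor by $h_l\zeta_l/\alpha$. Then $J$ is normal, its symmetric part has eigenvalues $h_l/\alpha$, and $\tau(J)=\omega t$. On $S(x)=Jx$, Algorithm 1 with $m_0=m$ and $\gamma_k=1$ has a run with $\alpha_k=\alpha$ whose error norm is multiplied by $r$ at every step. In the second case of (4.5), the standard rule gives $\gamma_k=1$ along this run.*

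*Proof* Let $G$ now denote multiplication of the $l$th factor by $h_l/\alpha$. We first show that (4.1) is a run for the map $x\mapsto\hat Jx$ with initial matrix $G$.

Since $y_0=(Z-I)g_0$, (2.5) gives

$$q_m=\big[I+(I-Z)a(Z^{-1})\big]g_0.$$

By (4.2), $\alpha Gq_m=-b(Z^{-1})s_0$. Define

$$v_j=-\alpha^{-1}\sum_{i=0}^jb_is_{-i}\qquad(0\le j\le m).$$

Then $v_m=Gq_m$, and the last equations in (4.3) say that these vectors satisfy (2.6). By the uniqueness in Lemma 2.2, $H_0g_0=v_0=-s_0/\alpha$. Moreover, $s_0^Tg_1=r^2s_{-1}^Tg_0=0$, so $\alpha$ is the unique root in Step 3.

The matrix $Z/r$ is orthogonal and commutes with $\hat J$ and $G$. The update (2.1) is unchanged when $s$ and $y$ are multiplied by the same nonzero number. The same verification therefore applies at every $k$.

Apply (2.4) with $W=G^{-1/2}$. The initial matrix becomes $I$, and $\hat J$ becomes $G^{1/2}\hat JG^{1/2}=J$. The iterates become $Z^kG^{-1/2}x_0$, and the stated properties of $J$ and of the error follow. The standard rule produces $\sigma_{k-1}/(y_{k-1}^TGy_{k-1})$, which equals 1 in the second case of (4.5). □

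We solve the equations by continuation from $t=0$. To specify the starting solution, take $\Lambda>0$ and $0<\delta<1$, and set

$$h_l^*=\begin{cases}\Lambda,&\cos\theta_l<0,\\ \delta\Lambda,&\cos\theta_l\ge0,\end{cases}\qquad\varphi_l=\frac{h_l^*}{2-2\cos\theta_l}\quad(1\le l\le m),\qquad\varphi_0=-\sum_{l=1}^m\varphi_l\cos\theta_l.$$

The ratio $\varphi_0/(N\Lambda)$ does not depend on $\Lambda$, and

$$\frac{\varphi_0}{N\Lambda}\to A_m^-\qquad(\delta\to0). \tag{4.6}$$

Fix $\delta$ so small that $\varphi_0>0$. Then choose $\Lambda$ so that $\sum_{l=0}^m\varphi_l=N$. It follows that $\sum_{l=1}^mh_l^*=2N$, and hence $\Lambda>2$.

Since $\varphi_l=\varphi_{N-l}$ for $1\le l\le m$, the polynomial $p^*$ with coefficients

$$p_j^*=\frac1N\sum_{l=0}^m\varphi_l\cos j\theta_l\qquad(0\le j\le m)$$

satisfies $p^*(\mathrm e^{\pm\mathrm i\theta_l})=\varphi_l$. We have $p_0^*=1$. We also have $p_m^*=0$, because $\cos m\theta_l=\cos\theta_l$. Thus $p^*$ is an admissible choice of $p$.

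**Lemma 4.2** *Fix $\omega$ and $\delta$ as above, and fix either case of (4.5). For all sufficiently small $t>0$, equations (4.3)–(4.5) have a solution such that, as $t\to0$,*

$$\varrho\to\omega-\frac N2,\qquad\frac{h_0}{t^2}\to\varphi_0,\qquad h_l\to h_l^*\quad(l\ge1).$$

*Proof* *Extension to $t=0$.* Inner products between the vectors $s_k$ and $y_k$ are real analytic in $t$ and the unknowns. The only possible singularity in (2.5) and (4.3) is the term $l=0$ of

$$s_{-j}^Tg_0=\sum_lw_l\operatorname{Re}\frac{\zeta_l\,\bar\lambda_l^{-j}}{\lambda_l-1}.$$

The function $t/(\lambda_0-1)$ is analytic at $t=0$, and expansion gives

$$\frac{\zeta_0\,\bar\lambda_0^{-j}}{\lambda_0-1}=-\frac{\mathrm i}t+\Big(\varrho-\omega+j-\frac12\Big)+O(t).$$

The pole is purely imaginary. Hence $s_{-j}^Tg_0$, and therefore every $a_j$, extends analytically to $t=0$.

The numerator of $h_0$ is

$$(1-\lambda_0)(1-1/\lambda_0)\,p(1/\lambda_0)+\nu t^2(1-\lambda_0)\lambda_0^{-m}.$$

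So $h_0/t^2$ is analytic and takes the real value $p(1)$ at $t=0$. Consequently, $t^{-3}\operatorname{Im}h_0$ is analytic too. The contribution of $\nu$ to $h_0$ is $\nu(-\mathrm it^3+O(t^4))$. At $t=0$, the function $t^{-3}\operatorname{Im}h_0$ is therefore affine in $\nu$ with slope $-1$. We replace the equation $l=0$ of (4.4) by $t^{-3}\operatorname{Im}h_0=0$.

*A solution at $t=0$.* Write

$$M_j=\sum_lw_l\cos j\vartheta_l,\qquad E=s_{-1}^Tg_0.$$

At $t=0$ we have $s_i^Ty_j=M_{|i-j|}$. Also, $\operatorname{Re}(\lambda/(\lambda-1))=1/2$ whenever $|\lambda|=1$ and $\lambda\ne1$. Using these facts and $g_0=g_{1-j}+\sum_{i=1}^{j-1}y_{-i}$, we obtain, at $t=0$,

$$E=w_0(\varrho-\omega)+\tfrac12M_0,\qquad s_{-j}^Tg_0=E+M_1+\dots+M_{j-1}. \tag{4.7}$$

Choose $\vartheta_l=\theta_l$. Give the weight $1/N$ to $l=0$ and, if $m$ is odd, to $l=N/2$. Give the weight $2/N$ to the other factors. Then $M_0=1$ and $M_1=\dots=M_m=0$.

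Choose $\varrho=\omega-N/2$. By (4.7), $E=0$ and all $a_j$ vanish, so (4.3) holds. Choose $p=p^*$. Then $h_l=h_l^*$ for $l\ge1$, and $p(1)=\varphi_0$. Choose $\nu$ so that $t^{-3}\operatorname{Im}h_0$ vanishes at $t=0$; no other equation involves $\nu$ there. Finally, (4.5) holds with $\alpha=1$ or $\alpha=2$, respectively.

*Nonsingularity.* Freeze $p_j=p_j^*$ for $j>\lfloor m/2\rfloor$. Divide the remaining unknowns into four groups:

$$(w,\vartheta,\varrho),\qquad(p_1,\dots,p_{\lfloor m/2\rfloor}),\qquad\nu,\qquad\alpha.$$

Match them, in this order, with (4.3), the equations $l\ge1$ of (4.4), the rescaled equation $l=0$, and (4.5). The second group is empty if $m=1$. We show that the Jacobian at the solution just found is block triangular with nonsingular diagonal blocks.

The map $(w,\vartheta)\mapsto(M_0,\dots,M_m)$ has $m+1$ variables. A left null vector of its Jacobian defines a cosine polynomial of degree at most $m$ with a double zero at each of $\theta_0,\dots,\theta_m$. Here we use evenness, which also makes the derivative vanish at $0$ and $\pi$. Since $2N>2m$, that polynomial is zero. By (4.7), $\partial E/\partial\varrho=1/N$. Hence $(M_0,E,M_1,\dots,M_m)$ are local coordinates for the first group.

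In these coordinates, the first two equations of (4.3) have differentials $dM_0$ and $dE$. By (2.5) and (4.7),

$$da_j=dE+dM_1+\dots+dM_{j-1}.$$

The differential of the $j$th remaining equation is therefore $dM_j$ plus a combination of $dE,dM_1,\dots,dM_{j-1}$. It contains no $dp$, $d\nu$ or $d\alpha$, because $M_1,\dots,M_m$ and all $a_j$ vanish at the solution. So the first block is nonsingular.

The second block has entries

$$\frac{\partial\operatorname{Im}h_l}{\partial p_j}=-(2-2\cos\theta_l)\sin j\theta_l,\qquad1\le j,l\le\lfloor m/2\rfloor.$$

It is nonsingular because $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $\cos\theta$, and these $\theta_l$ are distinct points of $(0,\pi)$. These equations involve neither $\nu$ nor $\alpha$ at $t=0$.

The third block is $-1$, and its equation does not involve $\alpha$. The fourth block is $1$. The implicit function theorem gives solutions for small $t$ that tend to the solution at $t=0$. Their weights and step length remain positive by continuity. □

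### 4.2 Results and discussion

**Theorem 4.3** *Fix $m\ge1$, $c\ge0$, $u>U_m$ and either scaling rule. For all sufficiently large $\kappa$ there is a normal matrix $J\in\Re^{(m+2)\times(m+2)}$, with positive definite symmetric part and skew part of rank at most two, such that*

$$L/\mu\le\kappa,\qquad\tau(J)=c\sqrt{N/\kappa}.$$

*For suitable starting points $x_{-m},\dots,x_0$, Algorithm 1 applied to $Jx=0$ satisfies*

$$\|x_k\|=r^k\|x_0\|>0\quad\text{for all }k,\qquad r=1+\frac{2u(c-u)+o(1)}\kappa\quad(\kappa\to\infty).$$

*For the fixed rule, this run has $\gamma=1$ and $\alpha_k=1$ for all $k$.*

*Proof* Since $A_m^->1/(4u^2)$, (4.6) allows us to fix $\delta$ with $\varphi_0/(N\Lambda)>1/(4u^2)$. Apply Lemmas 4.1 and 4.2 with

$$t=\frac{2u}{\sqrt{N\kappa}},\qquad\omega=\frac{cN}{2u}.$$

All $h_l$ are positive for large $\kappa$, and $\tau(J)=\omega t=c\sqrt{N/\kappa}$. Furthermore,

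$$\frac L\mu=\frac{\Lambda+o(1)}{t^2\varphi_0}=\Big(\frac{N\Lambda}{4u^2\varphi_0}+o(1)\Big)\kappa\le\kappa,$$

$$r-1=\Big(\omega-\frac N2+o(1)\Big)t^2=\frac{2u(c-u)+o(1)}\kappa.$$

Under the fixed rule, $L\to\Lambda>2$ and $\mu\to0$, so $\gamma=1$ is admissible. □

**Theorem 4.4** *For every fixed $m\ge1$ and $c\ge0$, and for either scaling rule,*

$$\begin{aligned}
\Psi(c,U_m)&\le\liminf_{\kappa\to\infty}\kappa\Big[R_m\big(\kappa,c\sqrt{N/\kappa}\big)-1\Big]\\
&\le\limsup_{\kappa\to\infty}\kappa\Big[R_m\big(\kappa,c\sqrt{N/\kappa}\big)-1\Big]\le\Psi(c,u_m).
\end{aligned} \tag{4.8}$$

*Consequently, (1.4) holds, with the constants described in Lemma 2.3. In particular,*

$$\lim_{\kappa\to\infty}\sqrt\kappa\,\tau_1(\kappa)=2,\qquad\lim_{\kappa\to\infty}\sqrt\kappa\,\tau_2(\kappa)=\frac{3\sqrt3}2.$$

*Proof* The upper bound in (4.8) is Theorem 3.4(a). The lower bound follows from Theorem 4.3 by taking the supremum over $u>U_m$.

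For large $\kappa$, (4.8) gives $R_m<1$ if $c<u_m$ and $R_m>1$ if $c>U_m$. Since $R_m(\kappa,\tau)$ is nondecreasing in $\tau$, (1.4) follows. Lemma 2.3 gives the two limits. □

These results have the following consequences.

(i) For every $m$ and every $\tau>0$, L-BFGS diverges from suitable starting points on some linear system with $\tau(J)\le\tau$. To see this, take $U_m<u<c$ and $\kappa$ large in Theorem 4.3. By homogeneity, the starting points can be arbitrarily close to the root. On the same system, full BFGS has factor at most $2\tau$ by Proposition 2.1.

(ii) Under the fixed rule, the divergent run takes unit steps. It is therefore also a run of $x_{k+1}=x_k-B_k^{-1}S(x_k)$. This is the step given by (1.2) when the tensor term is dropped and the radius is inactive.

(iii) The dimension $m+2$ is the least possible at this scale of asymmetry. By (3.5), (3.7) and (2.3), a slow block contains $m+2$ vectors $e_0,\dots,e_m,g_N$ whose norms are bounded below and whose mutual inner products are $O_T(\varepsilon)$. This is impossible for $n\le m+1$ and small $\varepsilon$. Taking $D>4C_0$ then shows that, in those dimensions, every run on a linear system converges for each fixed $c$ and large $\kappa$.

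(iv) For $c=0$, (4.8) shows that all limit points of $\kappa[1-R_m(\kappa,0)]$ lie in $[4,8]$. The corresponding limit for steepest descent is 2. Thus, even on quadratics, a fixed memory improves the worst-case rate from arbitrary starting points by a factor of at most four as $\kappa\to\infty$.

(v) For $c\ge4$, both ends of (4.8) equal $c^2/2$. The worst-case factor is then $1+(1+o(1))\tau^2/(2m+2)$, where $\tau=c\sqrt{N/\kappa}$.

(vi) For the memory $m=6$ used in the experiments of [14], the number $\sqrt\kappa\,\tau_6(\kappa)$ lies between $3.96$ and $4.33$ for all large $\kappa$.

## 5 Conclusions

We have studied L-BFGS with exact line search on systems whose Jacobian is nonsymmetric and has a positive definite symmetric part. For fixed memory $m$ and $\kappa\to\infty$, the main findings are:

(1) The worst-case tolerance for asymmetry has order $\sqrt{(m+1)/\kappa}$. Its constant is determined exactly for $m=1,2$, asymptotically as $m\to\infty$, and within a factor of $4/3$ for every $m$.

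(2) Below the lower level, nonlinear systems are solved locally at a linear rate, without a hypothesis such as (1.3) and without a projection step. Above the upper level, the iteration can diverge on a linear system of $m+2$ equations.

Three questions remain open. First, the number $\kappa_0$ in Theorem 3.4 depends on $m$, and we have not proved the law when $m$ grows at a prescribed rate with $\kappa$. Second, the divergent runs use $m+1$ chosen starting points, and we have not shown divergence from an empty memory with a scalar initial matrix. Third, a trust-region test alters the steps, so the examples do not establish failure of the safeguarded method of [14].

## References

1. Asl, A., Overton, M.L.: Analysis of limited-memory BFGS on a class of nonsmooth convex functions. IMA J. Numer. Anal. **41**, 1–27 (2021)
2. Bourhis, J., Cordelier, O., Dussault, J.-P., Mouhtal, O., Orban, D.: Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems. arXiv:2605.23761 (2026)
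3. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
4. Crowder, H., Wolfe, P.: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431–433 (1972)
5. Dai, Y.-H.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
6. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
7. Knyazev, A.V., Lashuk, I.: Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. **29**, 1267–1280 (2007)
8. Li, D., Fukushima, M.: A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. SIAM J. Numer. Anal. **37**, 152–172 (1999)
9. Li, Y., Yuan, G., Wei, Z.: A limited-memory BFGS algorithm based on a trust-region quadratic model for large-scale nonlinear equations. PLoS ONE **10**(5), e0120993 (2015)
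10. Liu, D.C., Nocedal, J.: On the limited memory BFGS method for large scale optimization. Math. Program. **45**, 503–528 (1989)
11. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
12. Nocedal, J.: Updating quasi-Newton matrices with limited storage. Math. Comput. **35**, 773–782 (1980)
13. Powell, M.J.D.: Some convergence properties of the conjugate gradient method. Math. Program. **11**, 42–49 (1976)
14. Wang, S., Liu, S.: A tensor trust-region model for nonlinear system. J. Inequal. Appl. **2018** (2018)
15. Yuan, G., Wei, Z., Lu, X.: A BFGS trust-region method for nonlinear equations. Computing **92**, 317–333 (2011)
16. Yuan, G., Wei, Z., Lu, S.: Limited memory BFGS method with backtracking for symmetric nonlinear equations. Math. Comput. Model. **54**, 367–377 (2011)
17. Zhou, W., Li, D.: Limited memory BFGS method for nonlinear monotone equations. J. Comput. Math. **25**, 89–96 (2007)
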